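# A Short Proof of the Performance Formula for Stable Undirected Consensus Networks with Uniform Time-Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formula of Ghaedsharaf, Siami, Somarakis and Motee for the squared $\mathcal H_2$-norm of a noisy first-order consensus network. The hypotheses are theirs: the graph is connected and undirected, the time-delay is uniform and below the stability margin, and the output matrix annihilates the vector of all ones. Earlier derivations solve a boundary value problem for a correlation function or evaluate contour integrals. Here a single product-rule identity shows that the energy of the mode with Laplacian eigenvalue $\lambda>0$ equals the real part of its transfer function at frequency $\lambda$. The formula then follows by substitution.

## I. Introduction

*The aim* of this note is to prove the main performance formula of [1] without solving any auxiliary equation. Once the Laplacian is diagonalized, the problem is to find $\int_0^\infty\phi(t)^2dt$, where $\phi$ is the impulse response of $\dot z(t)=-\lambda z(t-\tau)$, with $\lambda>0$ and $0\le\lambda\tau<\pi/2$.

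*Literature Review:* The stability range of this scalar equation is classical [2], and its consequence for consensus networks was drawn in [3]. The value of the integral is known as well. Küchler and Mensch [4] found the covariance function of the noisy scalar equation by solving the delay equation that this function satisfies. Hunt, Szymanski and Korniss [5] applied that result to networks whose output is the deviation from the average. The authors of [1] treat general output matrices. They pass to the frequency domain and evaluate the resulting integral through the delay Lyapunov equation and its vectorized boundary value problem [6], [7].

The shortest earlier derivations known to us work directly with the scalar correlation function, which they determine on $[0,\tau]$ from ordinary differential equations and boundary conditions; see [8, Lemma 3] and [9, Appendix D]. A different route is the method of Walton and Marshall [10], which computes quadratic costs of delay systems from Parseval's theorem and residues.

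The contribution of this note is a direct proof that, in the stability range above,

$$
\int_0^\infty \phi(t)^2\,dt=\int_0^\infty \phi(t)\cos(\lambda t)\,dt. \tag{1}
$$

The right-hand side is linear in $\phi$, so it can be read off the transfer function. Section II describes the model. Section III proves the theorem, and Section IV compares the proof with earlier ones. Like those proofs, ours uses the classical decay of $\phi$, which is proved in the Appendix for completeness.

## II. Preliminaries and Definitions

### A. Basic Definitions

We keep the notation of [1]. Let $L$ be the Laplacian of a connected undirected graph with $n\ge2$ nodes and positive link weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $q_1=\mathbf 1_n/\sqrt n,\ q_2,\dots,q_n$. The centering matrix is $M_n=I_n-q_1q_1^{\mathrm T}$. A dagger denotes the Moore–Penrose pseudo-inverse, and $j=\sqrt{-1}$.

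### B. Noisy Networks and Their Performance

The network is

$$
\dot x(t)=-Lx(t-\tau)+\xi(t),\qquad y(t)=Cx(t), \tag{2}
$$

with $x(t)=0$ for $t<0$ and an arbitrary given vector $x(0)$. The input $\xi$ is Gaussian white noise with identity covariance, that is, $\xi\,dt=dW$ for a standard Wiener process $W$ in $\mathbb R^n$. As in [1], we assume

$$
C\mathbf 1_n=0,\qquad 0\le\tau<\frac{\pi}{2\lambda_n}. \tag{3}
$$

Performance is measured by

$$
\rho_{\rm ss}(L;\tau)=\lim_{t\to\infty}\mathbb E\big[y^{\mathrm T}(t)y(t)\big].
$$

### C. Impulse Response of a Mode

For $\lambda\ge0$, let $\phi=\phi_\lambda$ be the function that vanishes for $t<0$ and satisfies $\phi(t)=1-\lambda\int_0^t\phi(r-\tau)\,dr$ for $t\ge0$. It is continuous and piecewise continuously differentiable on $[0,\infty)$, and

$$
\phi(0)=1,\qquad \dot\phi(t)=-\lambda\phi(t-\tau)\quad(t>0,\ t\ne\tau). \tag{4}
$$

If $\lambda>0$ and $0\le\lambda\tau<\pi/2$, then $\phi$ decays exponentially and its Laplace transform is the transfer function

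$$
\int_0^\infty\phi(t)e^{-st}\,dt=G_\lambda(s):=\frac1{s+\lambda e^{-s\tau}},\qquad \operatorname{Re}s\ge0. \tag{5}
$$

This is the standard stability statement, recalled as Lemma A.1.

## III. The Performance in Presence of Time-Delay

**Theorem 3.1** ([1, Section III]). *For the network (2) on a connected undirected graph, under assumption (3), the limit defining $\rho_{\rm ss}$ exists and*

$$
\rho_{\rm ss}(L;\tau)=\frac12\operatorname{Tr}\Big[L_oL^\dagger\cos(\tau L)\big(M_n-\sin(\tau L)\big)^\dagger\Big], \tag{6}
$$

*where $L_o=C^{\mathrm T}C$. In particular, if $C=M_n$, then*

$$
\rho_{\rm ss}(L;\tau)=\sum_{i=2}^n f_\tau(\lambda_i),\qquad
f_\tau(\lambda)=\frac1{2\lambda}\,\frac{\cos(\lambda\tau)}{1-\sin(\lambda\tau)}. \tag{7}
$$

*Proof.* **One mode.** Fix $\lambda\in\{\lambda_2,\dots,\lambda_n\}$, and write $\phi=\phi_\lambda$ and $\theta=\lambda(t-r)$. By (4) and the product rule, for $r,t>0$ different from $\tau$,

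$$
\frac{\partial}{\partial r}\big[\phi(t)\phi(r)\cos\theta\big]
+\frac{\partial}{\partial t}\big[\phi(t)\phi(r-\tau)\sin\theta\big]
=\lambda\big[\phi(t)\phi(r)-\phi(t-\tau)\phi(r-\tau)\big]\sin\theta, \tag{8}
$$

because the two terms $\mp\lambda\phi(t)\phi(r-\tau)\cos\theta$ cancel. Integrate (8) over the region $0<r<t<\infty$. Every term is absolutely integrable, since $\phi$ decays exponentially.

- The first term, integrated first in $r$, gives $\int_0^\infty\big[\phi(t)^2-\phi(t)\cos(\lambda t)\big]dt$.
- The second term, integrated first in $t$, gives zero: its bracket vanishes at $t=r$ and as $t\to\infty$.
- The right-hand side gives zero. Shifting both variables by $\tau$ leaves $\theta$ unchanged, and $\phi$ vanishes at negative times, so its two parts have the same integral.

This proves (1). Setting $s=j\lambda$ in (5), we obtain

$$
\int_0^\infty\phi(t)^2dt=\operatorname{Re}G_\lambda(j\lambda)
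=\frac1\lambda\operatorname{Re}\frac1{\cos(\lambda\tau)+j\big(1-\sin(\lambda\tau)\big)}
=f_\tau(\lambda), \tag{9}
$$

where the last step uses $\cos^2a+(1-\sin a)^2=2(1-\sin a)$.

**Sum over the modes.** The coordinate $z_i=q_i^{\mathrm T}x$ satisfies $dz_i=-\lambda_iz_i(t-\tau)\,dt+dW_i$, where the $W_i=q_i^{\mathrm T}W$ are independent standard Wiener processes. By variation of constants,

$$
z_i(t)=\phi_{\lambda_i}(t)z_i(0)+\int_0^t\phi_{\lambda_i}(t-r)\,dW_i(r).
$$

Thus the $z_i(t)$ are independent. For $i\ge2$, the mean of $z_i(t)$ tends to zero, and its variance $\int_0^t\phi_{\lambda_i}(r)^2dr$ tends to $f_\tau(\lambda_i)$ by (9). Since $Cq_1=0$, we have $y=\sum_{i\ge2}z_i\,Cq_i$, and hence

$$
\rho_{\rm ss}(L;\tau)=\sum_{i=2}^n\|Cq_i\|^2f_\tau(\lambda_i)
=\operatorname{Tr}\Big[L_o\sum_{i=2}^nf_\tau(\lambda_i)\,q_iq_i^{\mathrm T}\Big]. \tag{10}
$$

The matrix $\frac12L^\dagger\cos(\tau L)(M_n-\sin(\tau L))^\dagger$ sends $q_1$ to zero and $q_i$ to $f_\tau(\lambda_i)q_i$ for $i\ge2$. It therefore equals the last sum in (10), which proves (6). If $C=M_n$, then $\|Cq_i\|=1$ for $i\ge2$, which proves (7). ∎

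**Remark 3.2.** The impulse response from $\xi$ to $y$ is $\sum_{i\ge2}\phi_{\lambda_i}(t)\,Cq_iq_i^{\mathrm T}$. Its squared Frobenius norm is $\sum_{i\ge2}\|Cq_i\|^2\phi_{\lambda_i}(t)^2$. Integrating in $t$ and using (9) shows that, under the hypotheses of the theorem, (6) is also the squared $\mathcal H_2$-norm of the network.

**Remark 3.3.** Equation (9) explains the trigonometric form of the answer. The loop transfer function $\lambda e^{-s\tau}/s$ of a mode has modulus one at frequency $\lambda$, and its phase margin there is $\mu=\pi/2-\lambda\tau$. The energy of a stable mode is determined by the response at this one frequency, and equals $\cot(\mu/2)/(2\lambda)$.

## IV. Discussion and Conclusion

The diagonalization in our proof is the standard one, used also in [1] and [5]. The simplification lies in the evaluation of a single mode.

The correlation method of [4], [8], [9], of which the delay Lyapunov equation is the matrix form, introduces the unknown function $R(h)=\int_0^\infty\phi(t)\phi(t+h)\,dt$. Even in the scalar case it takes four steps:

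1. derive the delay equation $R'(h)=-\lambda R(h-\tau)$ for $h>0$;
2. use the evenness of $R$ to convert it into ordinary differential equations on $[0,\tau]$;
3. obtain the normalization $R(\tau)=1/(2\lambda)$ by a separate argument;
4. solve the differential equations and determine the constants from the boundary conditions.

All four steps are replaced here by the integration of (8). No unknown function is introduced, and neither a differential nor an algebraic system has to be solved. The case $\tau=0$ needs no separate treatment. Both arguments ultimately use the fact that a delay preserves correlations. The correlation method also yields $R(h)$ for $h\ne0$, which Theorem 3.1 does not require.

The special role of the points $\pm j\lambda$ is already implicit in the method of Walton and Marshall [10]. For the present system, that method amounts to the splitting

$$
G_\lambda(s)G_\lambda(-s)=\frac{sG_\lambda(-s)+\lambda e^{-s\tau}G_\lambda(s)}{s^2+\lambda^2}.
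$$

Both summands have poles on the imaginary axis. One therefore applies Parseval's theorem, indents the path of integration, closes it in opposite half-planes for the two summands, estimates the arcs, and adds the residues. Identity (8) can be viewed as a time-domain counterpart of this splitting, and integrating it takes only Fubini's theorem and the fundamental theorem of calculus.

## Appendix

The following lemma and its method of proof are classical [2], [11, Chapter 1]. In [1], stability is taken as known. The lemma carries no information about the value of $\int_0^\infty\phi^2$.

**Lemma A.1.** *If $\lambda>0$ and $0\le\lambda\tau<\pi/2$, then there are $K,\varepsilon>0$ such that $|\phi_\lambda(t)|\le Ke^{-\varepsilon t}$ for all $t\ge0$, and (5) holds.*

*Proof.* Write $\phi=\phi_\lambda$ and $D(s)=s+\lambda e^{-s\tau}$. Gronwall's inequality gives $|\phi(t)|\le e^{\lambda t}$. By (4), the Laplace transform of $\phi$ is therefore $1/D(s)$ for $\operatorname{Re}s>\lambda$.

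Suppose that $D(a+jb)=0$ with $a\ge0$. Then $|b|\le|a+jb|=\lambda e^{-a\tau}\le\lambda$, so $|b|\tau<\pi/2$. Taking real parts gives $a=-\lambda e^{-a\tau}\cos(b\tau)<0$, a contradiction.

On the half-plane $\operatorname{Re}s\ge-1$ the difference $D(s)-s$ is bounded, so $D$ has only finitely many zeros there. We can thus choose $\varepsilon\in(0,1)$ such that $D$ has no zero with $\operatorname{Re}s\ge-\varepsilon$. On this half-plane,

$$
F(s)=\frac1{D(s)}-\frac1{s+1}
$$

is holomorphic and is $O(|s|^{-2})$ at infinity. For $\operatorname{Re}s>\lambda$, it is the Laplace transform of $\phi(t)-e^{-t}$. Moving the line of the inversion integral to $\operatorname{Re}s=-\varepsilon$ gives

$$
|\phi(t)-e^{-t}|\le\frac{e^{-\varepsilon t}}{2\pi}\int_{-\infty}^{\infty}|F(-\varepsilon+j\omega)|\,d\omega,\qquad t\ge0.
$$

This proves the decay. Both sides of (5) are then holomorphic for $\operatorname{Re}s>-\varepsilon$ and agree for $\operatorname{Re}s>\lambda$, so (5) follows. ∎

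## References

[1] Y. Ghaedsharaf, M. Siami, C. Somarakis, and N. Motee, "Performance improvement in noisy linear consensus networks with time-delay," arXiv:1810.08287, 2018.

[2] N. D. Hayes, "Roots of the transcendental equation associated with a certain difference-differential equation," *J. London Math. Soc.*, vol. 25, pp. 226–232, 1950.

[3] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, pp. 1520–1533, 2004.

[4] U. Küchler and B. Mensch, "Langevin's stochastic differential equation extended by a time-delayed term," *Stochastics Stochastics Rep.*, vol. 40, pp. 23–42, 1992.

[5] D. Hunt, B. K. Szymanski, and G. Korniss, "Network coordination and synchronization in a noisy environment with time delays," arXiv:1209.4240, 2012.

[6] V. L. Kharitonov and E. Plischke, "Lyapunov matrices for time-delay systems," *Systems Control Lett.*, vol. 55, pp. 697–706, 2006.

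[7] E. Jarlebring, J. Vanbiervliet, and W. Michiels, "Characterizing and computing the $\mathcal H_2$ norm of time-delay systems by solving the delay Lyapunov equation," *IEEE Trans. Autom. Control*, vol. 56, pp. 814–825, 2011.

[8] C. Somarakis, Y. Ghaedsharaf, and N. Motee, "Time-delay origins of fundamental tradeoffs between risk of large fluctuations and network connectivity," arXiv:1801.06856, 2018.

[9] V. Holubec, A. Ryabov, S. A. M. Loos, and K. Kroy, "Equilibrium stochastic delay processes," arXiv:2108.07136, 2021.

[10] K. Walton and J. E. Marshall, "Closed form solution for time delay systems' cost functionals," *Int. J. Control*, vol. 39, pp. 1063–1071, 1984.

[11] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. New York: Springer, 1993.
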